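\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{A Bump of Variable Width:\\
A One-Dimensional Continuous Attractor Neural Network\\
without a Maximum Trackable Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous attractor neural network (CANN) stores the position of a stimulus as a bump of activity. In the standard theory, the bump can follow a moving stimulus only up to a maximum speed. We show that this limit can be removed by changing the connections alone. We take the noiseless one-dimensional network of Fung, Wong and Wu on the infinite line, and replace its Gaussian interactions by $|x-x'|^{-2/3}$. The width of the bump then becomes a second neutral mode. For the full nonlinear equation, we prove that this network tracks every stimulus of bounded speed, however weak or fast it is. The tracking error eventually stays below a constant that depends neither on the particular path nor on the initial state. The stimulus profile and the initial state must be nonnegative and nonzero, and must satisfy a regularity and decay condition that allows Gaussians. For a stimulus shaped like a bump, of strength $\alpha\le1$, the time to catch up with a large jump $L$ is $O(L^{2/3}/\alpha)$. With strong recurrence and in the limit of weak input, this order is attained, the bump moves along geodesics of the hyperbolic plane, and it follows faster stimuli by becoming wider. The bounds for bump-shaped stimuli extend to $d$ dimensions, with a suitable power-law kernel, when the firing-rate exponent exceeds $2d-1$.
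\end{abstract}

\section{Introduction}

A neural system that represents a continuous quantity must hold its value when the input is absent and update it when the input changes. Continuous attractor neural networks (CANNs) do both with one structure~\cite{Amari,Zhang}. Their stationary states are bumps of activity that can sit at any position, so that even a weak stimulus can move them. How the connections of a CANN determine what it can track is a basic question about these models.

Fung, Wong and Wu~\cite{FWW} studied this question in a solvable network with Gaussian interactions and divisive normalization. They resolved its dynamics into modes of height, position, width and skewness, of which only the position is neutral. For interaction range $a$, time constant $\tau$ and a weak input of relative strength $\alpha$, their approximation gives a maximum trackable speed $2\alpha a/(\tau\sqrt e)$. It also gives a reaction time that is logarithmic for small jumps of the stimulus and grows roughly like $\exp(L^2/8a^2)$ for a large jump $L$. They proposed the speed limit as an experimental signature of a CANN.

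Other analyses of stimulus-driven bumps and pulses also find locking within a limited range of speeds~\cite{BHS,FB,EJR}. The usual way to make a bump more mobile is to add adaptation, which destabilizes the stored position once it is strong enough~\cite{Mi,LCW}. Networks with a second neutral mode have been built to encode certainty in the height of the bump~\cite{CJK}. To our knowledge, no CANN has been shown to track arbitrarily weak stimuli at arbitrarily high speeds.

In this study we exhibit such a network. The speed limit of~\cite{FWW} is proportional to the width of the bump, and the width is fixed because the eigenvalue of the width mode is $1/2$. We therefore ask for interactions that raise this eigenvalue to $1$. Our contributions, all for noiseless networks on an unbounded domain, are the following.
1) A stable bump whose only neutral mode is translation always has a speed limit, even with long-range interactions. Among nonnegative even kernels in $L^1+L^2$, only $|x|^{-2/3}$ supports one smooth bump shape at all small widths.
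2) With this kernel there is no speed limit. Tracking succeeds at every input strength and along every path of bounded speed, for all stimulus profiles and initial states in the class defined in Section~2. This is our main result, Theorem~\ref{main}, and it involves no truncation of modes.
3) For bump-shaped stimuli we bound the tracking error and the reaction time explicitly, and show that the bounds are sharp for strong recurrence and weak input.

The kernel $|x|^{-2/3}$ is well known in analysis. Its bumps are the extremal functions of a Hardy--Littlewood--Sobolev inequality~\cite{Lieb}, and its stationary equation was classified in~\cite{CLO,Li}. Up to changes of time and amplitude, the network without input is the dual Yamabe flow, whose convergence was studied by Xiong~\cite{Xiong}. We borrow the reflection identity of the method of moving spheres~\cite{Li}, Ye's use of reflections to control a conformal flow~\cite{Ye}, and the idea of propagating a two-point inequality~\cite{KNV}. The new step is to show that a moving input, which breaks the conformal symmetry, tightens these inequalities faster than its motion loosens them.

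Section~2 introduces the network. Section~3 treats weak inputs, where the mechanism is explicit. Section~4 gives the results for the full dynamics, Section~5 treats higher dimensions, and Section~6 discusses their scope. The proofs occupy the appendices.

\section{Intrinsic Dynamics of a Scale-Free CANN}

Neurons are labeled by their preferred stimulus $x\in\R$. With time in units of $\tau$, their synaptic input $U$ and firing rate $r$ obey
\begin{equation}\label{dyn}
\partial_tU=-U+J*r+I,\qquad r=\frac{U^2}{k+\int U^2\,dx},
\end{equation}
where $I$ is the external input. After a rescaling of $U$, this is the model of~\cite{FWW}. Our $k$ is their inhibition strength divided by the neural density and by the squared amplitude of the interactions. We also allow $k=0$, the limit of strong recurrence, in which the total firing rate is always one. Except in Propositions~\ref{limit} and~\ref{unique}, we take
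\begin{equation}\label{kernel}
J(x)=|x|^{-\gamma},\qquad\gamma=2/3 .
\end{equation}

Let $\zeta=(z,a)$, $a>0$, be a point of the upper half-plane, and identify $x$ with $(x,0)$. The bump of position $z$ and width $a$ is
\[
B_\zeta(x)=|x-\zeta|^{-\gamma}=\big(a^2+|x-z|^2\big)^{-\gamma/2}.
\]
Write $\jb x=(1+|x|^2)^{1/2}$ and $c_0=\int\jb x^{-4/3}dx$. When $I=0$, the state $AB_\zeta$ with $A>0$ is stationary exactly when $A(1-A)=ka^{1/3}/c_0$ (see Appendix~A). The network thus holds bumps at every position and of every width up to $(c_0/4k)^3$. For $k=0$ all widths occur.

At the taller of the two bumps, the linearized dynamics has the form $F-1$, where the nonzero eigenvalues of $F$ are among
\begin{equation}\label{eig}
\lambda_0=1-\sqrt{1-4ka^{1/3}/c_0},\qquad
\lambda_n=2\prod_{j=0}^{n-1}\frac{3j+1}{3j+2}=1,\ \frac45,\ \frac7{10},\ \ldots\quad(n\ge1).
\end{equation}
Each $n\ge1$ contributes two modes. The two modes with $\lambda_1=1$ are the changes of position and of width. All higher distortions decay.

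\subsection*{The Geometry of the State Space}

The natural metric on the family of bumps is the hyperbolic metric $|d\zeta|/a$. We measure lengths in units of the stimulus width, and represent a stimulus at $z_0$ by the point $\zeta_0=(z_0,1)$. Its distance $\varrho$ from $\zeta$ is given by
\[
\cosh\varrho=\frac{1+|z_0-z|^2+a^2}{2a}.
\]
We abbreviate $B_0=B_{\zeta_0}$. For a general state, we define the \emph{tracking error}
\begin{equation}\label{error}
E(t)=\sup_x\log\frac{U(x,t)}{B_0(x,t)}-\inf_x\log\frac{U(x,t)}{B_0(x,t)} .
\end{equation}
If $U$ is a multiple of $B_\zeta$, then $E=\gamma\varrho$, by Eq.~(\ref{poisson}) below. A bound on $E$ controls the whole profile. Every global maximum of $U$ lies within $e^{E/\gamma}$ of the stimulus, and the fraction of the firing that occurs farther than $R$ from the stimulus is at most $6c_0^{-1}e^{2E}R^{-1/3}$.

\subsection*{The Stimulus and the Initial State}

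We call a function $V$ \emph{admissible} if $V\ge0$, $V\not\equiv0$, and $\jb x^\gamma V(x)$ is Lipschitz with respect to the chordal distance $|y-y'|/(\jb y\jb{y'})$. Gaussians, nonnegative nonzero Lipschitz functions of compact support, the bumps $B_\zeta$, and finite sums of these are admissible. The input is
\[
I(x,t)=\alpha\,\psi\big(x-z_0(t)\big),\qquad\alpha>0,
\]
with $\psi$ admissible. The path $z_0$ has \emph{speed at most $v$} if it is Lipschitz with constant $v$. As in~\cite{FWW}, a natural choice is to give the stimulus the shape of a stationary bump. We call the stimulus \emph{matched} if $\psi=\jb x^{-\gamma}$, so that $I=\alpha B_0$.

\subsection*{The Choice of the Interactions}

The following two propositions, proved in Appendix~B, explain Eq.~(\ref{kernel}). The first shows that a long tail in $J$ does not by itself remove the speed limit.

\begin{proposition}\label{limit}
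Let $J\in L^1+L^2$. Let $\tilde U\ne0$ be a stationary state for $I=0$ whose translates form a differentiable curve in $L^2\cap L^\infty$. Suppose that $0$ is an isolated, algebraically simple eigenvalue of the linearized dynamics in this space, and that the rest of the spectrum has negative real part. Then for any $\alpha$, $\psi$ and $\varepsilon>0$ there is $v_0>1$ with the following property. If $z_0=vt$ with $v>v_0$, the solution starting from $\tilde U$ stays forever within $\varepsilon$ of a translate $\tilde U(\cdot-z(t))$ with $|z(t)|\le t$. In particular, the bump loses the stimulus.
\end{proposition}

\begin{proposition}\label{unique}
Let $J\in L^1+L^2$ be even and nonnegative. Let $V\ge0$ be a nonzero $C^1$ function in $L^2\cap L^\infty$ with $xV'$ bounded. If a positive multiple of $V(\cdot/a)$ is stationary for $I=0$ for every sufficiently small $a>0$, then $J$ is a multiple of $|x|^{-2/3}$.
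\end{proposition}

\section{Tracking Dynamics for Weak Inputs}

In this section $k=0$ and the stimulus is matched. A weak input moves the state along the family of bumps. Projecting onto the two neutral modes with the adjoint eigenfunctions, as is done for a single mode in~\cite{EJR}, gives
\begin{equation}\label{ode}
\begin{gathered}
\frac{dz}{dt}=\alpha\Theta\,(z_0-z),\qquad
\frac{da}{dt}=\alpha\Theta\,\frac{1+|z_0-z|^2-a^2}{2a},\\
\Theta=\Big(\frac a{\cosh\varrho}\Big)^{1+\gamma/2}h(\tanh\varrho).
\end{gathered}
\end{equation}
Here
\[
h(u)=\frac6{\pi u}\int_0^\pi\frac{\cos\vartheta\,d\vartheta}{(1-u\cos\vartheta)^{1/3}}
\]
increases from $h(0)=1$ to $h(1)\approx5.52$. The results of this section are proved in Appendix~C.

\begin{theorem}\label{weak}
Let $k=0$, let the stimulus be matched, and let $z_0(t)=Z(\alpha t)$ for a fixed Lipschitz path $Z$. Let $\zeta(t)$ solve Eq.~(\ref{ode}) from a fixed point $\zeta(0)$, and let $U(\cdot,0)=AB_{\zeta(0)}$ with $|A-1|\le\alpha$. Then for every fixed $t_*$, as $\alpha\to0$,
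\[
\sup_{0\le t\le t_*/\alpha}\ \sup_x\ \big|U(x,t)/B_{\zeta(t)}(x)-1\big|=O(\alpha).
\]
\end{theorem}

\subsection{Steady Tracking}

Let $z_0=vt$, and denote the lag by $s=z_0-z$.

\begin{corollary}\label{steady}
For every $v\ge0$, Eq.~(\ref{ode}) has exactly one solution with constant lag and width. It is linearly stable, and it is given by
\begin{equation}\label{law}
a^2=1+s^2,\qquad v=\alpha\,g(s),\qquad g(s)=s\,h\Big(\frac s{\sqrt{1+s^2}}\Big).
\end{equation}
For this solution, with $v/\alpha$ fixed, the estimate of Theorem~\ref{weak} holds for all $t\ge0$.
\end{corollary}

The corresponding function in~\cite{FWW} is $s\exp(-s^2/8a^2)$, and its maximum sets the speed limit. Our $g$ increases without bound, with $s\le g(s)\le h(1)s$. When the stimulus moves faster, the bump broadens until the stimulus again lies on its flank.

\subsection{The Response to a Jump}

The velocity in Eq.~(\ref{ode}) points along the hyperbolic geodesic from $\zeta$ to $\zeta_0$. Its hyperbolic length is
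\begin{equation}\label{hspeed}
\frac{|\dot\zeta|}a=\alpha\Big(\frac{2a^2}{1+|z_0-z|^2+a^2}\Big)^{\gamma/2}\tanh\varrho\;h(\tanh\varrho).
\end{equation}
After a large jump $L$ of the stimulus, the bump therefore follows a semicircle. It broadens to a width of about $L/2$, crosses the gap, and sharpens at the new position. Paths of this kind also arise in the design of zooming and panning displays~\cite{vWN}. At the start, the speed~(\ref{hspeed}) is of order $\alpha L^{-2/3}$, and this determines the reaction time.

\section{Tracking Dynamics: The Full Network}

Theorem~\ref{weak} takes $\alpha\to0$ with $v/\alpha$ fixed, so it says nothing about high speeds at a given input strength. It also assumes that the initial state is a single bump and that the stimulus has a long tail. Our main result removes all these restrictions.

\begin{theorem}\label{main}
Let $k\ge0$, $\alpha>0$ and $v\ge0$, and let $\psi$ be admissible. There is a constant $E_*=E_*(k,\alpha,v,\psi)$ with the following properties.
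\begin{itemize}
\item[(a)] For every path of speed at most $v$ and every admissible initial state, the solution of Eqs.~(\ref{dyn}) and~(\ref{kernel}) exists for all $t\ge0$, and there is a time $t_0$ such that $E(t)\le E_*$ for all $t\ge t_0$.
\item[(b)] If at any time after $t_0$ the input is switched off and $z_0$ is frozen, then $E\le E_*$ forever after.
\item[(c)] For $z_0=vt$ there is a solution $U(x,t)=V(x-vt)$ with $E\le E_*$.
\end{itemize}
\end{theorem}

For instance, a faint Gaussian stimulus that starts far from a sharp bump, and runs away from it at any constant speed, is eventually caught. For matched stimuli the bounds can be made explicit.

\begin{theorem}\label{sharp}
Let the stimulus be matched, $k\ge0$ and $0<\alpha\le1$. There are absolute constants $C,c>0$ such that the following hold.
\begin{itemize}
\item[(a)] For every path of speed at most $v$ and every admissible initial state,
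\[
\limsup_{t\to\infty}E(t)\le4\log(1+Cv/\alpha).
\]
If $U(\cdot,0)=AB_{\zeta_0(0)}$ with $0<A\le2$, the same bound holds for $E(t)$ at all $t\ge0$.
\item[(b)] Let $U(\cdot,0)=AB_{(0,1)}$ with $0<A\le2$, let $z_0$ be constant with $|z_0|=L\ge3$, and let $0<\theta\le\gamma/2$. Then $E(t)\le\theta$ for all
\[
t\ge\frac C\alpha\Big(L^{2/3}+\log\frac1\theta\Big).
\]
\item[(c)] Let $k=0$ and $U(\cdot,0)=(1+\alpha)B_{(0,1)}$, the stationary response to a stimulus at the origin. If $z_0=\alpha\nu t$ with $\nu>0$, then $\liminf_{\alpha\to0}\sup_tE(t)\ge4\log\nu-C$. For the jump in (b), the first time $T$ at which $E\le\theta$ satisfies $\liminf_{\alpha\to0}\alpha T\ge c\,(L^{2/3}+\log(1/\theta))$.
\end{itemize}
\end{theorem}

\subsection*{The Method}

For a region $K$ of the hyperbolic plane, consider the states whose contrast between any two neurons is at most that of some bump in $K$:
\begin{equation}\label{contrast}
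\frac{U(y')}{U(y)}\le\max_{\zeta\in K}\frac{B_\zeta(y')}{B_\zeta(y)}\qquad\text{for all }y,y'.
\end{equation}
Such a state can have many peaks. The recurrent input preserves Eq.~(\ref{contrast}), whatever the level of inhibition.

We take for $K$ a disc that travels with the stimulus and contains widths from a fixed $\ell$ up to a large $D$. The motion of the stimulus displaces the boundary of $K$ at a hyperbolic speed of order $vD^{-1/2}$. The input allows the boundary to move inward at a speed of order $D^{-\gamma/2}$. Since $\gamma<1$, the second effect dominates for large $D$, at any $v$ and any $\alpha$. A large disc can therefore be shrunk to a fixed size without losing Eq.~(\ref{contrast}).

For a matched stimulus, the inward pull comes from the tail of the input. A localized stimulus has no tail, and the pull comes from the firing that it evokes, relayed by $J$. Appendices~D, E and~F give the estimates.

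\section{Dynamics in Higher Dimensions}

For $x\in\R^d$ and an exponent $p>1$, consider
\begin{equation}\label{general}
\partial_tU=-U+|x|^{-\gamma}*r+I,\qquad r=\frac{U^p}{k+\int U^p\,dx},\qquad\gamma=\frac{2d}{p+1}.
\end{equation}
The definitions of Section~2 carry over, and the bumps are labeled by the points of $(d+1)$-dimensional hyperbolic space. Constant velocities are taken along a coordinate axis.

\begin{theorem}\label{higher}
Let the stimulus in Eq.~(\ref{general}) be matched.
\begin{itemize}
\item[(a)] Theorem~\ref{weak} holds for all $d$ and $p$, with $h$ given by Eq.~(\ref{hd}). Corollary~\ref{steady} holds if $\gamma\le2$.
\item[(b)] If $p>2d-1$, solutions with admissible initial states exist for all time along every path of bounded speed. Theorem~\ref{sharp} holds with $4$ replaced by $2\gamma/(1-\gamma)$, with $L^{2/3}$ replaced by $L^\gamma$, and with constants depending on $d$ and $p$.
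\item[(c)] If $p<2d-1$, then in the setting of Theorem~\ref{sharp}(c), $\sup_tE(t)\to\infty$ as $\alpha\to0$ for every sufficiently large $\nu$. Hence the error has no bound in terms of $v/\alpha$ alone.
\end{itemize}
\end{theorem}

In the weak input limit, a two-dimensional network with $p=2$ thus has a stable tracking state at every value of $v/\alpha$, but a sudden start can leave it behind. For $p>3$ it tracks every matched stimulus of bounded speed. We have not settled the case $p=2d-1$.

\section{Discussion and Conclusions}

A maximum trackable speed is not a necessary property of continuous attractors. It is forced when translation is the only neutral mode of a stable bump, and it is absent from the network studied here, which has the same neurons and the same inhibition as that of~\cite{FWW}. The distortion in width, a correction in the Gaussian network, becomes the means of tracking. The network pays for speed with resolution, and recovers the resolution when a matched stimulus comes to rest.

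For weak matched stimuli and strong recurrence, the mechanism has signatures that could be looked for in recordings. In steady tracking, the squared width of the bump exceeds its resting value by the squared lag. After a large jump, the bump broadens before it moves, and the reaction time grows more slowly than the size of the jump.

The model is idealized in several ways. The exponent of $J$ is tuned, the kernel is singular at the origin, the domain is infinite, and there is no noise. We expect a kernel that follows the power law over a finite range of scales to show these effects over that range only, but we have not proved this. For $k>0$, self-sustained bumps have a largest width. The activity that follows a very fast stimulus may then depend on the input, and Theorem~\ref{main}(b) preserves its location but not necessarily its amplitude. For $k=0$ the activity never fades. Finally, our proof for localized stimuli covers only $d=1$ and $p=2$, and we have not tried to optimize its constant.

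\section*{Appendix A: The Network on a Sphere}

Appendices A, C, D and E are written for Eq.~(\ref{general}), so they also prove Theorem~\ref{higher}. Sections~2--4 are the case $d=1$, $p=2$. We use repeatedly that $(p+1)\gamma=2d$ and $\gamma<d$.

The stereographic map
\[
Y_\zeta(x)=\frac{\big(2a(x-z),\ |x-z|^2-a^2\big)}{|x-\zeta|^2}
\]
identifies $\R^d\cup\{\infty\}$ with the sphere $S^d$. It carries $B_\zeta^{p+1}dx$ to a multiple of the uniform probability measure, whose averages we denote by $\mathbb E$. It satisfies $|Y_\zeta(x)-Y_\zeta(x')|=2a|x-x'|/(|x-\zeta||x'-\zeta|)$. It follows that
\begin{equation}\label{sphere}
J*(B_\zeta^p\phi)=\Big(\int B_\zeta^p\Big)\,B_\zeta\,P\phi,
\end{equation}
where $P$ is the operator on $S^d$ whose kernel is a constant times $|Y-Y'|^{-\gamma}$. By rotation invariance $P1$ is constant, and letting $x\to\infty$ shows that $P1=1$. This gives the stationary states of Section~2.

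The operator $P$ is compact on $C(S^d)$. On spherical harmonics of degree $n$ it has the eigenvalue $\mu_n=\prod_{j<n}(j+\gamma/2)/(j+d-\gamma/2)$, by the Funk--Hecke formula (see~\cite{Beckner}). In particular $\mu_1=1/p$ and $0<\mu_n\le\mu_2<1/p$ for $n\ge2$. At a stationary state $AB_\zeta$, a perturbation $B_\zeta\phi$ obeys the linearized equation
\begin{equation}\label{lin}
\dot\phi=(F-1)\phi,\qquad F\phi=pP\phi-pA\,(P\phi)(\infty).
\end{equation}
The operator $F$ multiplies constants by $p(1-A)$ and acts as $pP$ modulo constants. This proves Eq.~(\ref{eig}).

Expanding both sides verifies the Poisson kernel identity
\begin{equation}\label{poisson}
\frac{a|x-\zeta_0|^2}{|x-\zeta|^2}=\cosh\varrho-w\cdot Y_\zeta(x),\qquad
w=\Big(z_0-z,\ \frac{1+|z_0-z|^2-a^2}{2a}\Big).
\end{equation}
Here $w=-a\nabla_\zeta\cosh\varrho$ and $|w|=\sinh\varrho$. Hence the left-hand side ranges over $[e^{-\varrho},e^{\varrho}]$.

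Let $\mathcal X$ be the space of functions $U$ for which $\jb x^\gamma U$ is continuous on $S^d$, with the norm $\sup\jb x^\gamma|U|$. By Eq.~(\ref{sphere}), the dynamics is a locally Lipschitz differential equation in $\mathcal X$ near every nonzero $U\ge0$. An admissible initial state has a unique solution, and $U(t)\ge e^{-t}U(0)$. The solution continues as long as its norm stays bounded.

The operator $P$ has a positive kernel. It does not increase Lipschitz constants, because it commutes with rotations. Picard iteration therefore shows that $U/B_0$ is Lipschitz and strictly positive on $S^d$ for $t>0$. Finally, the tail amplitude $A(t)=\lim_{x\to\infty}|x|^\gamma U(x,t)$ satisfies
\begin{equation}\label{tail}
\dot A=-A+\int r+\alpha\psi_\infty\le-A+1+\alpha\psi_\infty,\qquad
\psi_\infty=\lim_{x\to\infty}|x|^\gamma\psi(x).
\end{equation}

\section*{Appendix B: Other Interaction Kernels}

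\subsection*{B.1 Proof of Proposition~\ref{limit}}

We work in $L^2\cap L^\infty$, where the input-free vector field is smooth near $\tilde U$ by Young's inequality. Choose $t_1\ge1$ so that the linearized flow at time $t_1$ carries each $\xi$ to within $\|\xi\|/4$ of a multiple $O(\|\xi\|)\tilde U'$. Let $\eta$ be small. Every input-free solution that starts within $\eta$ of $\tilde U$ then stays within $O(\eta)$ of it until time $t_1$. It ends within $\eta/2$ of a translate of $\tilde U$ by at most $1$.

The direct response $u(t)=\alpha\int_0^te^{-(t-t')}\psi(\cdot-vt')\,dt'$ is the convolution of $\psi$ with a function of $L^1$ norm at most $\alpha$ and $L^2$ norm at most $\alpha v^{-1/2}$. Thus $\|u\|_\infty\le\alpha v^{-1/2}\|\psi\|_2$. Splitting $\psi$ into an integrable part and a part that is small in $L^2$ shows that $\|u\|_2\to0$ as $v\to\infty$, uniformly in $t$.

The function $U-u$ solves the input-free equation with an error $O(\|u\|)$. For large $v$ it therefore ends the interval within $\eta$ of the translate, and we repeat the argument from there. Taking $\eta$ small compared with $\varepsilon$ completes the proof.

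\subsection*{B.2 Proof of Proposition~\ref{unique}}

Let $r_a$ be the probability density proportional to $V(\cdot/a)^2$. Stationarity gives $J*r_a=C(a)V(\cdot/a)$ with $C(a)>0$. For fixed $s>0$ and small $a$, a change of variables yields
\[
J(s\,\cdot)*r_a=C(sa)V(\cdot/a)=\frac{C(sa)}{C(a)}\,J*r_a .
\]
As $a\to0$, the two convolutions converge locally in $L^1$ to $J(s\,\cdot)$ and $J$. Hence $J(s\,\cdot)$ is a multiple of $J$. The factor is continuous and multiplicative in $s$, so $J$ is a multiple of $|x|^{-\gamma'}$ for some $\gamma'$.

By homogeneity, $J*r_a=Ca^{-\gamma'}V(\cdot/a)$ for all $a>0$. The symmetry $\int r_a\,J*r_1=\int r_1\,J*r_a$ now reads
\[
\int V(x)^2V(ax)\,dx=a^{-\gamma'}\int V(x)^2V(x/a)\,dx .
\]
Differentiating at $a=1$ and using $\int xV'V^2=-\frac13\int V^3$, we obtain $\gamma'=2/3$.

\section*{Appendix C: The Weak Input Limit}

\subsection*{C.1 Proof of Theorem~\ref{weak}}

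By Eq.~(\ref{lin}) with $A=1$, the kernel of $F-1$ has dimension $d+1$, so it is the tangent space of the family of bumps. The subspace $\{\phi:\mathbb E[Y_\zeta\phi]=0\}$ is an invariant complement, on which the spectrum of $F-1$ is negative. Choose $t_1$ so that $e^{t_1(F-1)}$ has norm at most $1/4$ on this complement.

Near the family of bumps, the implicit function theorem gives a unique decomposition $U=B_\zeta+\xi$ with $\mathbb E[Y_\zeta\,\xi/B_\zeta]=0$. Put $\|\xi\|=\sup|\xi/B_\zeta|$. By translation invariance, the estimates below are uniform as long as $\varrho$ stays bounded. We have
\[
\partial_t\log B_\zeta=\frac\gamma{2a}\,(Y_\zeta\cdot\dot\zeta-\dot a),\qquad \mathbb E[Y]=0,\qquad \mathbb E[Y_iY_j]=\frac{\delta_{ij}}{d+1}.
\]
Differentiating the constraint therefore gives
\begin{equation}\label{mod}
\dot\zeta=\frac{2(d+1)}\gamma\,a\,\mathbb E\big[Y_\zeta\,I/B_\zeta\big]+O(\alpha\|\xi\|+\|\xi\|^2).
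\end{equation}
In particular $\dot\zeta=O(\alpha+\|\xi\|^2)$, and $\xi$ obeys the linearized equation with an error of the same order. Freezing $\zeta$ over an interval of length $t_1$, we obtain
\[
\|\xi(t+t_1)\|\le\tfrac12\|\xi(t)\|+C\big(\alpha+\|\xi(t)\|^2\big),
\]
with $\|\xi\|\le C(\|\xi(t)\|+\alpha)$ in between. Hence $\|\xi\|=O(\alpha)$ throughout, and the error in Eq.~(\ref{mod}) is $O(\alpha^2)$.

By Eq.~(\ref{poisson}), $I/B_\zeta=\alpha a^{\gamma/2}(\cosh\varrho-w\cdot Y_\zeta)^{-\gamma/2}$. The main term of Eq.~(\ref{mod}) is thus $\alpha\Theta w$, which is Eq.~(\ref{ode}), with
\begin{equation}\label{hd}
h(u)=\frac{2(d+1)}{\gamma u}\,\mathbb E\big[Y_1(1-uY_1)^{-\gamma/2}\big].
\end{equation}
This is a power series in $u^2$ with positive coefficients and $h(0)=1$. Since $\gamma<d$, $h(1)$ is finite.

Solutions of Eq.~(\ref{ode}) move along geodesics toward $\zeta_0$. They cannot leave a hyperbolic ball containing $\zeta(0)$ and the path of $\zeta_0$, so $\varrho$ stays bounded for $t\le t_*/\alpha$. Gronwall's inequality completes the proof.

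\subsection*{C.2 Proof of Corollary~\ref{steady}}

The condition $\dot a=0$ means that $a^2=1+s^2$. Then $\cosh\varrho=a$ and $\tanh\varrho=s/a$, and $\dot z=v$ becomes Eq.~(\ref{law}). The function $g$ increases strictly from $0$ to $\infty$, so the solution is unique.

At this solution $\partial_a\cosh\varrho=0$ and $\partial_s\cosh\varrho=s/a$. Let $\gamma_1=1+\gamma/2$ and $\omega=s\,\partial_s\log h(\tanh\varrho)\ge0$. The Jacobian in the variables $(s,a)$ is
\[
\alpha\Theta\begin{pmatrix}-1+\gamma_1s^2/a^2-\omega&-\gamma_1s/a\\ s/a&-1\end{pmatrix}.
\]
Its determinant is $(\alpha\Theta)^2(1+\omega)>0$, and its trace is negative if $\gamma\le2$. For $d>1$, the transverse directions have the eigenvalue $-\alpha\Theta$. A quadratic Lyapunov function now shows that the error $O(\alpha^2)$ in Eq.~(\ref{mod}) displaces the lag and the width by only $O(\alpha)$, for all time.

\subsection*{C.3 Proof of Theorems~\ref{sharp}(c) and~\ref{higher}(c)}

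By Theorem~\ref{weak}, it suffices to follow $\gamma\varrho$ along Eq.~(\ref{ode}). While $\zeta$ is within hyperbolic distance $1$ of $(0,1)$, its speed~(\ref{hspeed}) is at most $C\alpha\jb{z_0}^{-\gamma}$.

For $z_0=\alpha\nu t$, the point $\zeta$ is therefore still in this ball when $z_0=R$, provided that
\[
\frac C\nu\int_0^R\jb x^{-\gamma}dx<1 .
\]
At that time $\varrho\ge2\log R-1$. If $\gamma<1$, we can take $R=c\nu^{1/(1-\gamma)}$, which gives $\gamma\varrho\ge\frac{2\gamma}{1-\gamma}\log\nu-C$. If $\gamma>1$ and $\nu$ is large, we can take any $R$.

For a jump $L\ge3$, leaving the ball takes a time of at least $cL^\gamma/\alpha$, during which $\varrho>1$. Moreover $\dot\varrho\ge-C\alpha\varrho$ by Eq.~(\ref{hspeed}). The decrease of $\varrho$ from $1$ to $\theta/\gamma$ thus takes a further time of at least $c\alpha^{-1}\log(\gamma/\theta)$.

\section*{Appendix D: The Reflection Method}

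Let $0<\ell<1<D$ with $\ell D\ge1$. Let $K=\{G\le0\}\subset\R^{d+1}$ be the Euclidean ball defined by
\[
G(z,a)=|z-z_0|^2+(a-\ell)(a-D).
\]
It contains $\zeta_0$. For $y\ne y'$ in $\R^d$, define
\begin{gather*}
\beta(\eta)=\log\frac{|\eta-y|}{|\eta-y'|},\qquad m=m(y,y')=\max_Ke^{\beta},\qquad\Omega=\log m-\beta(\zeta_0)\ge0,\\
\delta=\frac{|y-y'|}{|y-\zeta_0||y'-\zeta_0|}\le1,\qquad
\Gamma=m^\gamma B_0(y)-B_0(y')=(e^{\gamma\Omega}-1)B_0(y').
\end{gather*}
Given a margin $S(y,y')\ge0$, let $\mathcal C$ be the set of nonnegative $V\in\mathcal X$ such that
\begin{equation}\label{cone}
V(y)-m^{-\gamma}V(y')\ge S(y,y')\qquad\text{for all }y\ne y'.
\end{equation}
For $S=0$ this is Eq.~(\ref{contrast}). We also use the polynomial
\[
f(\eta)=m^2|\eta-y'|^2-|\eta-y|^2,\qquad\eta\in\R^{d+1},
\]
which is nonnegative on $K$.

\subsection*{D.1 The Recurrent Input}

The set $\{f=0\}$ is a sphere centered in $\R^d$, or a vertical hyperplane if $m=1$. Let $x\mapsto x^*$ be the inversion or reflection in it. This map exchanges $y$ and $y'$.

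\begin{lemma}\label{reflect}
Let $H(x)=m^\gamma|x-y|^{-\gamma}-|x-y'|^{-\gamma}$, which has the sign of $f(x)$. For $V\in\mathcal C$,
\[
\mathcal R[V]:=m^\gamma(J*V^p)(y)-(J*V^p)(y')\ \ge\ \int_{\{f>0\}\cap\R^d}H(x)\,S(x,x^*)^p\,dx\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Let $\mu(x)$ be the distance from $x$ to the center divided by the radius, with $\mu=1$ for a hyperplane. Then $\mu(y)=m$, $\mu(y')=1/m$, $dx^*=\mu^{-2d}dx$ and $|x^*-x'^*|=|x-x'|/(\mu(x)\mu(x'))$. Hence $H(x^*)=-\mu(x)^\gamma H(x)$. Mapping $\{f<0\}$ onto $\{f>0\}$ and using $2d-\gamma=p\gamma$, we obtain
\[
\mathcal R[V]=\int HV^p=\int_{\{f>0\}}H(x)\Big[V(x)^p-\big(\mu(x)^{-\gamma}V(x^*)\big)^p\Big]dx .
\]
Let $f(x)>0$. The polynomial $\eta\mapsto\mu(x)^2|\eta-x^*|^2-|\eta-x|^2$ is a multiple of $f$, and it is positive at $\eta=x$. It is thus nonnegative on $K$, which means that $m(x,x^*)\le\mu(x)$. By Eq.~(\ref{cone}), $V(x)\ge\mu(x)^{-\gamma}V(x^*)+S(x,x^*)$, so the bracket is at least $S(x,x^*)^p$.
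\end{proof}

\subsection*{D.2 The Moving Ball}

Let $z_0$ have speed at most $v$, and let $\ell$ and $D$ be Lipschitz in time. Put
\[
\kappa=\Big(\frac1{1-\ell}+\frac1{D-1}\Big)^{-1},\qquad
W=\frac v{\sqrt{\ell D}}+\max\Big(\frac{|\dot\ell|}\ell,\frac{|\dot D|}D\Big).
\]
Note that $\kappa\ge1/3$ whenever $\ell\le1/2$.

\begin{lemma}\label{ball}
\begin{itemize}
\item[(i)] If $V\in\mathcal C$ is nonzero and has tail amplitude $A$, then $V\le A\ell^{-\gamma}$ and $V\le A(2D/\ell)^{\gamma/2}B_0$. Its tracking error is at most $\gamma\log D$.
\item[(ii)] $\kappa\delta/\ell\le2\sinh\Omega\le C(\ell,D)\,\delta$.
\item[(iii)] $|\partial_t\log m|\le2W\Omega/\kappa$ for almost every $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Translate so that $z_0=0$ at the time considered. For $\zeta=(z,a)$, put $N^2=1+|z|^2+a^2$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{cs}
\jb x\le\jb z+|x-z|\le(N/a)\,|x-\zeta| .
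\end{equation}
On $K$ we have $N^2/a\le\ell+D-(\ell D-1)/a$, with equality on $\partial K$. Since $\ell\le a\le D$,
\begin{equation}\label{range}
N^2/a\le D+1/D\ \text{ on }K,\qquad N^2/a\ge\ell+1/\ell\ \text{ on }\partial K .
\end{equation}

(i) Letting $y\to\infty$ in Eq.~(\ref{cone}) gives $V(y')\le A\max_K|y'-\zeta|^{-\gamma}$. The two upper bounds follow from $a\ge\ell$ and from Eqs.~(\ref{cs}) and~(\ref{range}). Since $N^2/a=2\cosh\varrho$, we have $\varrho\le\log D$ on $K$, and Eq.~(\ref{poisson}) gives $\Omega\le\log D$. Finally, Eq.~(\ref{cone}) implies $(V/B_0)(y')\le e^{\gamma\Omega}(V/B_0)(y)$.

(ii) From now on, let $\zeta$ maximize $\beta$ on $K$. Since $|\nabla\beta(\zeta)|=|y-y'|/(|\zeta-y||\zeta-y'|)\ne0$, the point $\zeta$ lies on $\partial K$, and $\nabla\beta(\zeta)$ points along the outer unit normal $n$. Thus $f(\zeta)=0$ and $\nabla f(\zeta)=-2m|y-y'|\,n$. We claim that
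\begin{equation}\label{f}
f(\eta)=q\Big[|\eta-\zeta|^2-\frac{2a}{D+\ell}\,G(\eta)\Big],\qquad q=\frac{m|y-y'|}a\,\frac{D+\ell}{D-\ell}.
\end{equation}
Since $\nabla G(\zeta)=(D-\ell)n$, the two sides have the same value and gradient at $\zeta$. Their difference is therefore a multiple of $|\eta-\zeta|^2$. Both sides are even in the last coordinate of $\eta$, and $a>0$, so the multiple is zero.

With $\kappa'=(1-\ell)(D-1)/(D+\ell)\in(0,1)$, Eq.~(\ref{f}) gives $f(\zeta_0)=q\,[\,|z|^2+(a-1)^2+2a\kappa'\,]$. The bracket lies between $\kappa'N^2$ and $N^2$, so
\begin{equation}\label{f0}
\kappa\,m|y-y'|\,N^2/a\le f(\zeta_0)\le qN^2 .
\end{equation}
Now (ii) follows from $2\sinh\Omega=f(\zeta_0)/(m\jb y\jb{y'})$ and Eq.~(\ref{range}).

(iii) By Eqs.~(\ref{cs}) and~(\ref{f0}),
\[
2\Omega\ge1-e^{-2\Omega}=\frac{f(\zeta_0)}{m^2\jb{y'}^2}\ge\kappa\,\frac{a|y-y'|}{m|\zeta-y'|^2}=\kappa\,a|\nabla\beta(\zeta)| .
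\]
Write $n=(n_z,n_a)$. Then $a=D\frac{1+n_a}2+\ell\frac{1-n_a}2\ge\sqrt{\ell D}\,|n_z|$. The normal velocity of $\partial K$ at $\zeta$ is
\[
\dot z_0\cdot n_z+\dot D\,\frac{1+n_a}2-\dot\ell\,\frac{1-n_a}2,
\]
and its absolute value is at most $aW$. The function $\log m$ is a maximum of a uniformly locally Lipschitz family. At almost every time, its derivative equals $|\nabla\beta(\zeta)|$ times this normal velocity. This proves (iii).
\end{proof}

\subsection*{D.3 Propagation in Time}

Let the margin $S$ be Lipschitz in time, with $S\le C\delta B_0(y)$. Write $\mathcal C_t$ for the set $\mathcal C$ at time $t$.

\begin{lemma}\label{prop}
Let $U$ be a solution with $A(t)\le\bar A$, and put $b(t)=(k+\int U^p)^{-1}$. Suppose that whenever $U(t_1)\in\mathcal C_{t_1}$, the inequality
\begin{equation}\label{star}
b\,\mathcal R[V]+m^\gamma\big(I(y)-S-\partial_tS\big)-I(y')\ \ge\ \frac{4\bar AW}\kappa\Big(\frac{2D}\ell\Big)^{\gamma/2}\Gamma
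\end{equation}
holds for all $y\ne y'$, for almost all $t$ in an interval $(t_1,t_1+\eta)$ that does not depend on $y,y'$, and for all $V\in\mathcal C_t$. Then, once $U(t)$ belongs to $\mathcal C_t$, it does so for as long as it exists.
\end{lemma}

\begin{proof}
The set of times at which $U(t)\in\mathcal C_t$ is closed. It suffices to continue from such a time $t_1$ over a short interval. Keep the function $b(t)$ fixed, and define
\[
V_0=MB_0,\qquad\partial_tV_{j+1}=-V_{j+1}+b\,J*V_j^p+I,\qquad V_{j+1}(t_1)=U(t_1).
\]
For $V_0$, the left-hand side of Eq.~(\ref{cone}) is $MB_0(y)(1-e^{-\gamma\Omega})$. By Lemma~\ref{ball}(ii), $V_0\in\mathcal C_t$ if the constant $M$ is large.

On a short interval, the nonnegative iterates $V_j$ converge to $U$ in $\mathcal X$. Those with $j\ge1$ stay as close to $U(t_1)$ as we wish. By Lemma~\ref{ball}(i), we may thus assume that $V_j\le2\bar A(2D/\ell)^{\gamma/2}B_0$ for $j\ge1$.

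Suppose that $V_j\in\mathcal C_t$ on this interval. Fix $y\ne y'$, and put $Q=V_{j+1}(y)-m^{-\gamma}V_{j+1}(y')-S$. Almost everywhere,
\[
m^\gamma(\dot Q+Q)=b\,\mathcal R[V_j]+m^\gamma\big(I(y)-S-\partial_tS\big)-I(y')+\gamma V_{j+1}(y')\,\partial_t\log m .
\]
By Lemma~\ref{ball}(iii) and $\gamma\Omega B_0(y')\le\Gamma$, the last term is bounded in absolute value by the right-hand side of Eq.~(\ref{star}). Hence $\dot Q+Q\ge0$. Since $Q(t_1)\ge0$, we get $V_{j+1}\in\mathcal C_t$. Letting $j\to\infty$ proves the lemma.
\end{proof}

\section*{Appendix E: Matched Stimuli}

We prove Theorem~\ref{sharp}(a,b) for any $\gamma<1$. Together with Appendix~C.3, this gives Theorem~\ref{higher}(b). Take $S=0$. For $I=\alpha B_0$, Lemma~\ref{reflect} shows that the left-hand side of Eq.~(\ref{star}) is at least $\alpha\Gamma$. Lemma~\ref{prop} therefore applies whenever
\begin{equation}\label{cond}
W\le\frac{\alpha\kappa}{4\bar A}\Big(\frac\ell{2D}\Big)^{\gamma/2}.
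\end{equation}
By Eq.~(\ref{tail}), $A(t)$ is bounded. It is eventually at most $3$, and it is always at most $2$ if $A(0)\le2$.

\emph{Step 1: entering a ball.} At a small positive time, $\log(U/B_0)$ is Lipschitz with respect to $\delta$. For $\ell\le1/2$, Lemma~\ref{ball}(ii) and the concavity of $\operatorname{arsinh}$ give
\begin{equation}\label{enter}
\Omega\ge\delta\operatorname{arsinh}\big(1/(6\ell)\big).
\end{equation}
Hence $U\in\mathcal C$ for some small $\ell=\ell_1$ and every $D\ge1/\ell_1$. Since $\gamma<1$, a large constant $D$ satisfies Eq.~(\ref{cond}) with a factor $2$ to spare, even with $\kappa$ replaced by $1/3$. By Lemmas~\ref{ball}(i) and~\ref{prop}, the solution exists for all time. Keeping $D$ fixed, we raise $\ell$ to $1/2$ slowly enough to preserve Eq.~(\ref{cond}). We then wait until we can take $\bar A=3$.

\emph{Step 2: shrinking a large ball.} Put $\ell=1/2$ and $D=2X^2$, with $X\ge1$. Then $W=(v+2|\dot X|)/X$, and Eq.~(\ref{cond}) follows from
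\[
v+2|\dot X|\le c_1\alpha X^{1-\gamma},\qquad c_1=1/108 .
\]
Let $X_*=\max\{1,(2v/c_1\alpha)^{1/(1-\gamma)}\}$. We may assume that $X\ge X_*$ initially. Take $\dot X=-\frac14c_1\alpha X^{1-\gamma}$ until $X=X_*$, and keep $X$ constant afterward. From then on $E\le\gamma\log(2X_*^2)$, which proves the bound in (a) when $X_*>1$.

\emph{Step 3: shrinking a small ball.} If $X_*=1$, then $v\le c_1\alpha/2$. Continue with $\ell=e^{-R}$ and $D=e^R$, starting from $R=\log2$. Here $\kappa=\tanh(R/2)\ge R/3$ and $W=v+|\dot R|$. Hence Eq.~(\ref{cond}) holds for the decreasing solution of $\dot R=v-c_1\alpha R$. We obtain $E\le\gamma R\to\gamma v/(c_1\alpha)$, which proves the bound in the remaining case.

If the initial state is $AB_{\zeta_0(0)}$, it belongs to $\mathcal C$ for every ball. We can then use the limiting ball from the start, or an arbitrarily small ball if $v=0$. This completes (a).

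In (b), the point $(0,1)$ lies in the ball of Step~2 with $X^2=L^2+1/2$, so the initial state belongs to $\mathcal C$. With $v=0$, Step~2 takes a time of at most $4X^\gamma/(c_1\gamma\alpha)$. In Step~3, $R$ decays like $e^{-c_1\alpha t}$. This proves (b).

\section*{Appendix F: General Stimuli}

We prove Theorem~\ref{main}, so $d=1$, $p=2$ and $\gamma=2/3$. Shifting $z_0$ by a constant and rescaling $U(x)\to s^\gamma U(sx)$ preserve the form of the equation. They change only $k$, $v$ and $\psi$, and alter $E$ by a bounded amount. We may thus assume that $\psi\ge\psi_0>0$ on $[-4,4]$.

\subsection*{F.1 The Margin and the Inhibition}

Let $0<\epsilon\le\epsilon_*=\alpha\psi_0/(4(1+v))$. Define
\[
S=\epsilon\,\min\{1,(3-|y-z_0|)_+\}\,\min\{1,|y-y'|\},\qquad
\chi=\mathbf 1_{\{|y-z_0|\le3\}}\min\{1,|y-y'|\}.
\]
Where $\chi\ne0$, we have $|y-\zeta_0|\le\sqrt{10}$ and $|y'-\zeta_0|\le\sqrt{10}+|y-y'|$. It follows that
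\begin{equation}\label{margin}
\chi\le14\,\delta,\qquad S\le\epsilon\chi,\qquad S+\partial_tS\le\chi I(y).
\end{equation}

Consider the norm $\|V\|_*=\sup_\Sigma|\Sigma|^{-1/3}\int_\Sigma|V|$, the supremum being over sets of finite positive measure. It is translation invariant, and it is finite for $J$ and on $\mathcal X$. Since $\int r\le1$,
\begin{equation}\label{weaknorm}
\|U(t)\|_*\le e^{-t}\|U(0)\|_*+(1-e^{-t})\big(\|J\|_*+\alpha\|\psi\|_*\big).
\end{equation}
Let $\bar A$ bound both $A(t)$ and $\|U(t)\|_*$. By Eqs.~(\ref{tail}) and~(\ref{weaknorm}), such a bound always exists. At late times we can take
\[
\bar A=\bar A_*:=2+\alpha\psi_\infty+\|J\|_*+\alpha\|\psi\|_* .
\]
In F.1 and F.2, the constants $c$ and $C$ may depend on $k,\alpha,v,\psi,\epsilon$ and $\bar A$, but not on $\ell$ or $D$.

The level set $\{U>u\}$ has measure at most $(\bar A/u)^{3/2}$. Hence $\int U^2\le4\bar A^{3/2}(\sup U)^{1/2}$. If $U(t_1)\in\mathcal C_{t_1}$, Lemma~\ref{ball}(i) gives $\sup U\le2\bar A\ell^{-2/3}$ for $t$ near $t_1$. For these times,
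\begin{equation}\label{gain}
b\ge c\,\ell^{1/3}.
\end{equation}

\subsection*{F.2 The Recurrent and the Direct Effects of the Input}

Assume that $\ell\le1/10$. We use the notation of the proof of Lemma~\ref{ball}, with $z_0=0$ and with $\zeta=(z,a)$ the maximizer for the pair $y,y'$.

\emph{The recurrent effect.} Let $\Sigma=[1,2]$ if $z\le0$, and $\Sigma=[-2,-1]$ otherwise. For $x\in\Sigma$ we have $|x-\zeta|^2\ge N^2$ and $G(x,0)=x^2+\ell D\le5\ell D$. Eqs.~(\ref{f}) and~(\ref{f0}) then give
\[
f(x)\ge q(N^2-10\ell a)\ge\tfrac12qN^2\ge\tfrac12f(\zeta_0),\qquad
|f'(x)|\le q(2|z|+2|x|)\le5qN^2 .
\]
Thus $|x-x^*|=2f(x)/|f'(x)|\ge1/5$, and so $S(x,x^*)\ge\epsilon/5$.

Next, $|x-y|\le\sqrt5\,\jb y$, $|x-y'|\le\sqrt5\,\jb{y'}$ and $f(\zeta_0)/\jb y^2=e^{2\Omega}-1$. By the concavity of the cube root,
\begin{align*}
H(x)&=|x-y'|^{-2/3}\Big[\Big(1+\frac{f(x)}{|x-y|^2}\Big)^{1/3}-1\Big]\\
&\ge5^{-1/3}B_0(y')\Big[\Big(1+\frac{e^{2\Omega}-1}{10}\Big)^{1/3}-1\Big]\ \ge\ \frac\Gamma{20}.
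\end{align*}
Lemma~\ref{reflect} and Eq.~(\ref{gain}) now yield, for all $V\in\mathcal C$,
\begin{equation}\label{good}
b\,\mathcal R[V]\ge\frac{b\,\epsilon^2}{500}\,\Gamma\ge c\,\ell^{1/3}\,\Gamma .
\end{equation}

\emph{The direct effect.} The function $\iota=I/B_0$ is nonnegative, bounded and Lipschitz with respect to $\delta$. By Eq.~(\ref{margin}) and $\Omega\ge0$,
\[
m^\gamma\big(I(y)-S-\partial_tS\big)-I(y')\ge B_0(y')\big[e^{\gamma\Omega}(1-\chi)\iota(y)-\iota(y')\big]\ge-C\delta B_0(y').
\]
Lemma~\ref{ball}(ii) gives $\delta\le6\ell\sinh\Omega$. If $\Omega\le1$, then $\delta\le C\ell\,\Omega$. If $\Omega\ge1$, then $\delta\le\delta^\gamma\le(3\ell e^\Omega)^\gamma$. In both cases $\delta\le C\ell^{2/3}(e^{\gamma\Omega}-1)$. Hence
\begin{equation}\label{bad}
m^\gamma\big(I(y)-S-\partial_tS\big)-I(y')\ge-C\ell^{2/3}\,\Gamma .
\end{equation}

For small $\ell$, Eq.~(\ref{good}) dominates Eq.~(\ref{bad}). There are therefore constants $\ell_*\in(0,1/10]$ and $c_2>0$ such that Lemma~\ref{prop} applies whenever
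\begin{equation}\label{cond2}
\ell\le\ell_*,\qquad\ell D\ge1,\qquad W\le c_2\,\ell^{2/3}D^{-1/3}.
\end{equation}
The term $v/\sqrt{\ell D}$ in $W$ uses at most half of this allowance if
\[
D\ge D(\ell):=\max\{\ell^{-1},\ (2v/c_2)^6\ell^{-7}\}.
\]

\subsection*{F.3 Proof of Theorem~\ref{main}}

Suppose that at some time $t_1>0$ we have $U\ge2\epsilon$ on $|y-z_0|\le3$. Then
\[
U(y)-S\ge(1-\chi/2)\,U(y)\ge e^{-14\delta}U(y).
\]
Since $\log(U/B_0)$ is Lipschitz, Eq.~(\ref{enter}) shows that $U(t_1)\in\mathcal C_{t_1}$ for some $\ell=\ell_1\le\ell_*$ and $D=D(\ell_1)$. By Eq.~(\ref{cond2}), the solution stays in $\mathcal C_t$ with these constant values.

We first apply this at a small time, with $\epsilon$ small and $\bar A$ depending on the initial state. Lemma~\ref{ball}(i) shows that the solution exists for all time.

We then apply it at a late time $t_1\ge1$, with $\bar A=\bar A_*$ and $\epsilon=\epsilon_*$. This is allowed because, for $|y-z_0(t_1)|\le3$,
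\[
U(y,t_1)\ge\alpha\psi_0\int_0^{1/(1+v)}e^{-t'}dt'\ge2\epsilon_* .
\]
The constants $\ell_*$ and $c_2$ now depend only on $k$, $\alpha$, $v$ and $\psi$. Raise $\ell$ from $\ell_1$ to $\ell_*$ at fixed $D$, and then lower $D$ to $D(\ell_*)$, both slowly enough that Eq.~(\ref{cond2}) holds. This is completed at a finite time $t_0$. By Lemma~\ref{ball}(i), part (a) holds with $E_*=\gamma\log D(\ell_*)$.

For part (b), apply Lemma~\ref{prop} with $I=0$, $S=0$ and the final ball at rest. Then $W=0$, and Eq.~(\ref{star}) reduces to Lemma~\ref{reflect}.

For part (c), work in the frame of the stimulus, with the final ball and margin. Consider the set of $V\in\mathcal C$ whose tail amplitude and norm $\|V\|_*$ are at most $\bar A_*$. It is convex, it is nonempty by the proof of (a), and the margin excludes $V=0$. By Lemma~\ref{ball}(i,ii), its members are admissible and it is compact in $\mathcal X$. It is invariant by Lemma~\ref{prop} and Eqs.~(\ref{tail}) and~(\ref{weaknorm}). Schauder's theorem gives a periodic solution in this set with period $2^{-j}$, for each $j$. Any limit point of these solutions as $j\to\infty$ is stationary in the moving frame. This completes the proof.

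\end{document}
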